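\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Sg}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Generalized abstract economies and systems of vector quasi-equilibrium problems without local convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We first prove that generalized abstract economies with upper semicontinuous constraints have equilibria when the action sets are compact convex subsets of arbitrary Hausdorff topological vector spaces. The set of agents is arbitrary. The preferences satisfy a condition weaker than both open lower sections and the continuous inclusion property, and only the union of the agents' improvement sets has to be open. The proof rests on a homological approximation theorem which replaces the one of Tulcea. We then apply the result to systems of vector quasi-equilibrium problems.
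\end{abstract}
\end{frontmatter}

\section{Introduction}

Vector variational inequalities, multiobjective programs and constrained games can all be written as vector quasi-equilibrium problems. Lin, Chen and Ansari \cite{lca} solved systems of such problems by means of the generalized abstract economy of Kim and Tan \cite{kt}, which adds fuzzy constraints to the model of Shafer and Sonnenschein \cite{ss}.

Patriche \cite{pat} took this route for upper semicontinuous constraints $A_i$ and preferences $P_i$ with open lower sections. The main theorem of \cite{pat} gives an equilibrium if there are finitely many agents, the product of the compact convex action sets is perfectly normal, and every set $U_i=\{A_i\cap P_i\neq\emptyset\}$ is open. It is stated for topological vector spaces, but its proof invokes Tulcea's approximation lemma \cite{tul}, which assumes local convexity. This is a real restriction, since some compact convex sets embed affinely in no locally convex space \cite{rob}.

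The other results known to us fall into three groups. In locally convex spaces there are the approximation theorems of \cite{tul,ty,dy} and the theorems of He and Yannelis \cite{hy1,hy2} on discontinuous preferences. In general spaces, theorems such as those of \cite{dkt,kmu} rely on open lower sections of the constraints, or on related conditions of Browder type. Finally, Cauty's work on the Schauder conjecture \cite{c1,c2} treats fixed points of upper semicontinuous maps without local convexity, but involves no preferences. The usual reductions to such a fixed point theorem fail here. The correspondence $A_i\cap P_i$ may have no local upper semicontinuous selection, and approximate fixed points give no contradiction, because an action usually lies in the closure of its preferred set (Example~\ref{ex}).

We prove the equilibrium theorem in all Hausdorff topological vector spaces, for any set of agents, without perfect normality and for a larger class of preferences (Theorems \ref{main} and \ref{eq}). With no openness assumption at all, there is a feasible point in the closure of the set where no agent can improve. It is an equilibrium if $\bigcup_iU_i$ is open. The main new tool is Theorem~\ref{approx}, which allows us to approximate the constraints while respecting the preferences exactly.

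Section 2 fixes the notation and proves the topological lemmas. Section 3 contains the approximation theorem and Section 4 the equilibrium theorems. Section 5 treats systems of vector quasi-equilibrium problems.

\section{Preliminaries and notation}

Topological vector spaces are real and Hausdorff. In Sections 2 and 3, $K$ is a nonempty compact convex subset of such a space $E$. A \emph{Kakutani map} is an upper semicontinuous correspondence into $K$ with nonempty closed convex values. Equivalently, it has a closed graph and nonempty convex values. Products of Kakutani maps, and finite convex combinations with continuous weights, are Kakutani maps.

An \emph{$F$-seminorm} is a continuous subadditive function $|\cdot|:E\to[0,\infty)$ with $|0|=0$ and $|\lambda x|\le|x|$ for $-1\le\lambda\le1$. Every neighbourhood of $0$ contains $\{|x|\le1\}$ for some $F$-seminorm. Given an $F$-seminorm and nonempty sets $C,D\subset K$, put
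\[
e(C,D)=\sup_{x\in C}\inf_{y\in D}|x-y|,\qquad e^*(C,D)=\max\{e(C,D),e(D,C)\}.
\]
The excess $e$ satisfies the triangle inequality. The pseudometric $e^*$ is totally bounded, since every set is close to a subset of a fixed finite net of $K$. For convex weights $\lambda_j$,
\begin{equation}\label{sub}
e\Big(\sum_j\lambda_jC_j,\sum_j\lambda_jD_j\Big)\le\sum_je(C_j,D_j).
\end{equation}

All chains, homology and cohomology have coefficients in $\mathbb Z/2$. We write $\Sg(Y)$ for the singular complex of $Y$. Chain maps between singular complexes, or their subcomplexes, preserve the augmentation.

\begin{definition}
Let $Z$ be a space and $L$ a convex polytope. A \emph{chain selection} of $W:Z\to2^L$ is a chain map $\gamma:\Sg(Z)\to\Sg(L)$ such that every $z$ has an open neighbourhood $V_z$ with $\gamma(\Sg(V_z))\subset\Sg(W(z))$.
\end{definition}

Replacing selections by chain maps is classical \cite{beg}, and Cauty \cite{c1,c2} introduced the idea in spaces which are not locally convex. Lemma~\ref{proj} is a mod $2$ relative of his algebraic ANR property, and we claim no novelty for the Schauder and Kakutani theorems contained in Lemma~\ref{mixed}. We prove the forms that we need and use no result of \cite{c1,c2}.

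\begin{lemma}\label{chain}
(a) If $W_1,W_2$ have chain selections, so has $z\mapsto W_1(z)\times W_2(z)$, and so has $W_1\circ g$ for continuous $g$.

(b) If $W:L\to2^L$ has closed values and a chain selection, it has a fixed point.
\end{lemma}

\begin{proof}
(a) Let $\langle\gamma_1,\gamma_2\rangle$ be the composite of the Alexander--Whitney diagonal, $\gamma_1\otimes\gamma_2$ and the shuffle map. If $\gamma_j$ sends $\Sg(V)$ into $\Sg(Y_j)$, then by naturality $\langle\gamma_1,\gamma_2\rangle$ sends $\Sg(V)$ into $\Sg(Y_1\times Y_2)$. For $W_1\circ g$ use $\gamma_1g_\#$.

(b) Let $L\subset\mathbb R^m$ with $m\ge2$, and let $r:\mathbb R^m\to L$ be a retraction. Put $\Phi=\langle\mathrm{id},\gamma r_\#\rangle$ and $\kappa(z,t)=z-t$. If there is no fixed point, the open sets $\mathbb R^m\setminus L$ and $r^{-1}(V_z)\setminus W(z)$, $z\in L$, cover $\mathbb R^m$. The map $\kappa_\#\Phi$ sends the chains of each of them into $\Sg(\mathbb R^m\setminus\{0\})$.

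Let $c=\partial b$ be a fundamental cycle of a large sphere $\Sigma$ surrounding $L$. After subdivision, $b$ is subordinate to the cover, so $\kappa_\#\Phi c$ bounds in $\mathbb R^m\setminus\{0\}$. But $L$ is acyclic, so $\Phi:\Sg(\Sigma)\to\Sg(\Sigma\times L)$ is chain homotopic to the map induced by $z\mapsto(z,t_0)$, where $t_0\in L$. Hence $\kappa_\#\Phi c$ generates $H_{m-1}(\mathbb R^m\setminus\{0\})$, a contradiction.
\end{proof}

For the next three lemmas, fix an $F$-seminorm and a nonempty family $(C_a)_{a\in J}$ of nonempty convex subsets of $K$. Let $Q$ be the simplex of finitely supported probability vectors on $J$. It carries the CW topology, so each compact subset lies in a finite face. Put
\[
C(t)=\sum_at_aC_a,\qquad \rho(t,u)=e^*(C(t),C(u))\qquad(t,u\in Q).
\]
The pseudometric $\rho$ is totally bounded. It is continuous on finite faces, since $\rho(t,u)\le\sum_a\sup_{x\in K}|(t_a-u_a)x|$. Convexity of the $C_a$ and \eqref{sub} give, for convex weights,
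\begin{equation}\label{rho}
\rho\Big(\sum_j\lambda_jt^j,\sum_j\lambda_ju^j\Big)\le\sum_j\rho(t^j,u^j).
\end{equation}
For $Y\subset Q$, let $Y^\eta$ be the open $\eta$-neighbourhood of $Y$ for $\rho$, and let $Y^0=Y$.

The following lemma is a Borsuk--Ulam argument on the space of unordered pairs, familiar from double point theory \cite{hae}. The observation that a symmetric mean restricts homology goes back to Eckmann \cite{eck}.

\begin{lemma}\label{van}
For every $\eta>0$ there is $N\ge1$ such that, for all $Y\subset Q$ and $k>N$, every $k$-cycle in $Y$ bounds in $Y^\eta\cap\co Y$.
\end{lemma}

\begin{proof}
Choose $u^1,\dots,u^N$ whose open $\eta/2$-balls cover $Q$. By Thom's theorem \cite{thom}, every mod $2$ homology class is the image of the fundamental class of a closed smooth manifold. So it suffices to treat $g_*[M]$, where $M$ is a closed connected smooth $k$-manifold and $g:M\to Y$ is continuous. Put $\psi(x)=(\rho(g(x),u^l))_{l\le N}\in\mathbb R^N$.

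Blow up the diagonal of $M\times M$, replacing it by its normal sphere bundle. The interchange of the factors extends to a free involution. The quotient $D$ is a compact $2k$-manifold whose boundary is the projectivized tangent bundle $\pi:\partial D\to M$. Every point of $D$ lies over an unordered pair $\{x,y\}$, with $x=y$ on $\partial D$. The map $\mu=(g(x)+g(y))/2$ is continuous on $D$ and equals $g\pi$ on $\partial D$.

Let $w\in H^1(D)$ be the class of the double cover. It restricts to the generator on each fibre $\mathbb{RP}^{k-1}$ of $\pi$. By the Leray--Hirsch theorem, the product of $w^{k-1}$ with the pullback of the top class of $M$ is the top class of $\partial D$. Thus
\begin{equation}\label{lh}
\pi_*(w^{k-1}\frown[\partial D])=[M].
\end{equation}

The open sets $D_1=\{\rho(g(x),g(y))<\eta\}$ and $D_2=\{\psi(x)\ne\psi(y)\}$ cover $D$. On $D_2$, the line spanned by $\psi(x)-\psi(y)$ defines a map to $\mathbb{RP}^{N-1}$ which classifies the double cover. Since $k-1\ge N$, the class $w^{k-1}$ vanishes on $D_2$. It is therefore represented by a cocycle $\theta$ which is zero on all simplices in $D_2$.

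Represent $[D,\partial D]$ by a chain $c$ each of whose simplices lies in $D_1$ or in $D_2$. Then $\theta\frown c$ lies in $D_1$, and $\mu(D_1)\subset Y^\eta\cap\co Y$ by \eqref{rho}. The boundary of $\mu_\#(\theta\frown c)$ is $g_\#\pi_\#(\theta\frown\partial c)$, which represents $g_*[M]$ by \eqref{lh}.
\end{proof}

\begin{lemma}\label{rel}
For every $\eta>0$ there is a finite face $L$ of $Q$ such that the map $H_k(Y,Y\cap L)\to H_k(Y^\eta,Y^\eta\cap L)$ is zero for all $Y\subset Q$ and all $k$.
\end{lemma}

\begin{proof}
Take $N$ from Lemma~\ref{van} for $\eta/2$, and put $\delta=\eta/(2N+4)$. Choose a finite face $L$ and a function $r:Q\to L$ with $\rho(r(t),t)<\delta$ for all $t$. Let $c$ be a $k$-chain in $Y$ with $\partial c$ in $L$.

If $k\ge N+2$, Lemma~\ref{van} applied to $Y\cap L$ gives $\partial c=\partial b$ with $b$ in $Y^{\eta/2}\cap L$. By the same lemma, the cycle $c+b$ bounds in $Y^\eta$.

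If $k\le N+1$, subdivide $c$ until its simplices have $\rho$-diameter less than $\delta$. For such a simplex $s$, let $s'$ be the affine simplex in $L$ whose vertices are the images under $r$ of those of $s$. The straight homotopies from $s$ to $s'$ are compatible with faces, and they stay in $L$ when $s$ lies in $L$. By \eqref{rho} they move points by less than $2\delta(N+2)=\eta$. So $c$ is zero in $H_k(Y^\eta,Y^\eta\cap L)$.
\end{proof}

\begin{lemma}\label{proj}
For every $\eps>0$ there are a finite face $L$ of $Q$ and $\delta\in(0,\eps]$ with the following property. Let $\Omega$ be open in a space $Z$, let $\alpha:\Omega\to J$ be any function, and let $D(z)\subset K$, $z\in\Omega$, be nonempty convex sets. Suppose that every $z\in\Omega$ has an open neighbourhood $V_z\subset\Omega$ with $e(C_{\alpha(v)},D(z))\le\delta$ for $v\in V_z$. Then
\[
W(z)=\begin{cases}\{t\in L:e(C(t),D(z))\le\eps\},&z\in\Omega,\\ L,&z\notin\Omega\end{cases}
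\]
has a chain selection.
\end{lemma}

\begin{proof}
Put $\eta=\eps/4$ and let $D_1,\dots,D_m$ be an $\eta$-net for $e^*$. For nonempty $\sigma\subset\{1,\dots,m\}$ put
\[
Y_\sigma=\{t\in Q:e(C(t),D_l)\le2\eta\text{ for all }l\in\sigma\}.
\]
Take $L$ from Lemma~\ref{rel} for $\eta'=\eta/m$. Put $n=\dim L+1$ and $\delta=\eta/(n+1)$.

Given the data, choose $l(z)$ with $e^*(D(z),D_{l(z)})\le\eta$. Call a singular simplex $s$ \emph{small} if it lies in some $V_z$. Its \emph{type} is $\sigma(s)=\{l(z):s\text{ lies in }V_z\}$. The type of a face of $s$ contains $\sigma(s)$. Let $f(s)$ be the affine simplex of $Q$ whose vertices are the images under $\alpha$ of those of $s$. Then $f$ is a chain map, and by \eqref{sub}, $f(s)$ lies in $Y_{\sigma(s)}$ when $\dim s\le n$.

For small $s$ with $\dim s\le n$ we construct a chain $\Pi s$ of dimension $\dim s+1$ such that, with $\sigma=\sigma(s)$,
\begin{equation}\label{ind}
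\Pi s\in\Sg\big(Y_\sigma^{(m+1-\#\sigma)\eta'}\big),\qquad \gamma(s):=f(s)+\partial\Pi s+\Pi\partial s\in\Sg(L).
\end{equation}
We use descending induction on $\#\sigma$. For $s$ of type $\sigma$ write $\partial s=\partial_0s+\partial_1s$, where $\partial_0s$ collects the faces of type $\sigma$. From $\partial^2=0$ we get $\partial_0^2=0$ and $\partial\partial_1s=\partial_1\partial_0s$. Thus the simplices of type $\sigma$ and dimension at most $n$ span a complex with differential $\partial_0$.

Put $Y=Y_\sigma^{(m-\#\sigma)\eta'}$ and $p(s)=f(s)+\Pi\partial_1s\in\Sg(Y)$. By \eqref{ind} for the larger types, we have modulo $\Sg(L)$
\[
\partial p(s)=f\partial_0s+f\partial_1s+\partial\Pi\partial_1s\equiv f\partial_0s+\Pi\partial\partial_1s=p(\partial_0s).
\]
So $p$ is a map of complexes into $\Sg(Y)/\Sg(Y\cap L)$. By Lemma~\ref{rel}, the resulting map into $\Sg(Y^{\eta'})/\Sg(Y^{\eta'}\cap L)$ is zero in homology. Over a field such a map is null-homotopic. Hence there are chains $\Pi s\in\Sg(Y^{\eta'})$ with $p(s)\equiv\partial\Pi s+\Pi\partial_0s$, which is \eqref{ind}.

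Now $\gamma$ is a chain map in dimensions at most $n$, and $\gamma(s)$ lies in $L\cap Y_{\sigma(s)}^\eta$. This set is open in $L$, so it has no homology in degrees $\ge n$. By induction on the dimension, $\gamma$ extends to all small simplices with the same property. Since $L$ is acyclic, it extends further to a chain map $\Sg(Z)\to\Sg(L)$. If $s$ lies in $V_z$, then $l(z)\in\sigma(s)$, so every $t$ in the support of $\gamma(s)$ satisfies $e(C(t),D(z))\le\eta+2\eta+\eta=\eps$.
\end{proof}

\begin{lemma}\label{mixed}
Let $L$ be a convex polytope, let $W:K\to2^L$ have a closed graph and a chain selection, and let $T:K\times L\to2^K$ be a Kakutani map. Then there is $(x,t)$ with $t\in W(x)$ and $x\in T(x,t)$.
\end{lemma}

\begin{proof}
Fix an $F$-seminorm. Apply Lemma~\ref{proj} with $J=K$, $C_a=\{a\}$, $\eps=1/2$, $Z=\Omega=K\times L$, $D=T$ and any $\alpha(z)\in T(z)$. The hypothesis holds by upper semicontinuity. We obtain a face $L'$ and a correspondence $W'$. Put $\beta(p)=\sum_ap_aa$ for $p\in L'$. By Lemma~\ref{chain}, the correspondence $(p,t)\mapsto W'(\beta(p),t)\times W(\beta(p))$ has a fixed point in $L'\times L$. So the compact set
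\[
\{x-y: x\in K,\ t\in W(x),\ y\in T(x,t)\}
\]
meets $\{|\cdot|\le1\}$. As the $F$-seminorm was arbitrary, this set contains $0$.
\end{proof}

\section{Approximation of upper semicontinuous correspondences}

In a locally convex space, a Kakutani map $B$ is approximated by sums $\sum_h\omega_h(z)B(h)$, where $(\omega_h)$ is a partition of unity, as in Cellina \cite{cel}. In general, \eqref{sub} loses one error term for each summand. We therefore let the weights depend on a second variable, which is selected homologically.

It is essential below that the same point $h$ occurs in $O_h$ and in $B(h)$. The neighbourhoods $O_h$ may be arbitrarily small, so they cannot be treated at a single scale. We use countably many pieces with summable errors, a device familiar from \cite{hav}.

\begin{theorem}\label{approx}
Let $Z$ be a nonempty compact Hausdorff space and $B:Z\to2^K$ a Kakutani map. For each $z\in Z$ let $O_z$ be an open neighbourhood of $z$. Fix an $F$-seminorm on $E$, a continuous pseudometric $d_0$ on $Z$, and $\eps>0$.

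Then there are a convex polytope $L$, a correspondence $W:Z\to2^L$ with a closed graph and a chain selection, a finite set $H\subset Z$, and continuous functions $\omega_h:Z\times L\to[0,1]$, $h\in H$, with sum $1$, such that:

(a) if $\omega_h(z,t)>0$, then $z\in O_h$;

(b) if $t\in W(z)$, there is $c\in Z$ with
\[
d_0(z,c)\le\eps,\qquad e(B(z),B(c))\le\eps,\qquad e\Big(\sum_{h\in H}\omega_h(z,t)B(h),B(c)\Big)\le\eps.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a pseudometric.} We construct a continuous pseudometric $d\ge d_0$ with the following property.

$(*)$ For each $\delta>0$ there are $r>0$ and a finite set $\Lambda\subset Z$ such that every $z$ admits $c\in\Lambda$ with $d(z,c)\le\delta$ and with $e(B(v),B(c))\le\delta$ whenever $d(v,z)<r$.

Given $d_{n-1}$, cover $Z$ by finitely many open sets $V_c$, $c\in\Lambda^{(n)}$, on which $d_{n-1}(\cdot,c)<1/n$ and $e(B(\cdot),B(c))\le1/n$. Take a subordinate partition of unity $(\psi_c)$ and put
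\[
d_n(z,v)=d_{n-1}(z,v)+2^{-n}\max_c|\psi_c(z)-\psi_c(v)|.
\]
Let $d$ be the uniform limit of the $d_n$. Given $z$ and $n$, choose $c$ with $\psi_c(z)\ge1/\#\Lambda^{(n)}$. Then $d(z,c)<1/n+2^{1-n}$. Moreover, $d(v,z)<2^{-n}/\#\Lambda^{(n)}$ implies $\psi_c(v)>0$, hence $v\in V_c$. This proves $(*)$.

\emph{Step 2: dominant points.} Put $[z]=\{v:d(v,z)=0\}$ and
\[
C_a=\{x\in K:e(\{x\},B(a))=0\}.
\]
The set $C_a$ is convex by \eqref{sub}. Call $a$ \emph{dominant} if $B(v)\subset C_a$ for all $v\in[a]$.

Every class $[z]$ contains a dominant point. Indeed, $(*)$ gives $c_n$ with $d(z,c_n)\le1/n$ and $e(B(v),B(c_n))\le1/n$ for all $v\in[z]$. Let $a$ be a cluster point of $(c_n)$. Then $a\in[z]$, and $\liminf_ne(B(c_n),B(a))=0$ by upper semicontinuity. Thus $e(B(v),B(a))=0$ for $v\in[z]$.

For dominant $a$, cover the compact set $[a]$ by sets $O_h$, with $h$ in a finite set $H_a\subset[a]$. Choose continuous nonnegative functions on $Z$, vanishing outside the respective $O_h$, whose sum is positive on $[a]$. By compactness of $Z$, the sum is positive on an open $d$-ball $N_a$ about $a$. Dividing by it, we get a partition of unity $(\chi^a_h)_{h\in H_a}$ on $N_a$ with
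\begin{equation}\label{loc}
\chi_h^a(z)>0\Rightarrow z\in O_h,\qquad\sum_{h}\chi^a_h(z)B(h)\subset C_a\qquad(z\in N_a).
\end{equation}
Put $\chi^a_h=0$ for $h\notin H_a$.

\emph{Step 3: countably many pieces.} The topology of $d$ has a countable base. Hence there are $d$-open sets $\Theta_1,\Theta_2,\dots$, possibly with repetitions, such that the sets
\[
J_k=\{a\text{ dominant}:a\in\Theta_k\subset N_a\}
\]
are nonempty and together contain every dominant point.

Put $\eps_k=2^{-k-1}\eps$. Lemma~\ref{proj}, for the family $(C_a)_{a\in J_k}$ and $\eps_k$, gives a face $L_k$ and $\delta_k\le\eps_k$. Put $r_0=\eps$, and successively take $r_k$ and $\Lambda_k$ from $(*)$ with $\delta=\min\{\delta_k,r_{k-1}/2\}$. Call $c\in\Lambda_k$ a \emph{$k$-centre} of $z$ if
\[
d(z,c)\le r_{k-1}/2,\qquad e(B(v),B(c))\le\delta_k\ \text{ whenever }d(v,z)<r_k.
\]
Every point has a $k$-centre. The points having a given $k$-centre form a closed set, because the inequality $d(v,z)<r_k$ is strict.

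Let $\Omega_k=\{z\in\Theta_k:d(z,J_k)<r_k/2\}$. These sets are open, and they cover $Z$ by Step 2. Put $W_k(z)=L_k$ for $z\notin\Omega_k$, and for $z\in\Omega_k$ put
\[
W_k(z)=\{t\in L_k:e(C(t),B(c))\le\eps_k\text{ for some $k$-centre $c$ of }z\}.
\]
The graph of $W_k$ is closed, since $\Lambda_k$ is finite and $\Omega_k$ is open.

For $z\in\Omega_k$ choose $\alpha(z)\in J_k$ with $d(z,\alpha(z))<r_k/2$, and let $D(z)=B(c)$ for some $k$-centre $c$ of $z$. If $v\in\Omega_k$ and $d(v,z)<r_k/2$, then $d(\alpha(v),z)<r_k$, so $e(C_{\alpha(v)},D(z))\le\delta_k$. By Lemma~\ref{proj}, $W_k$ has a chain selection.

\emph{Step 4: gluing.} Choose $q$ with $Z=\Omega_1\cup\dots\cup\Omega_q$, and a partition of unity $(\varphi_k)_{k\le q}$ with $\operatorname{supp}\varphi_k\subset\Omega_k$. Put $L=\prod_{k\le q}L_k$ and $W=\prod_{k\le q}W_k$. Then $W$ has a closed graph, and it has a chain selection by Lemma~\ref{chain}. Let $H$ be the union of the sets $H_a$ over the vertices $a$ of $L_1,\dots,L_q$. For $t=(t^1,\dots,t^q)$ put
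\[
\omega_h(z,t)=\sum_{k\le q}\varphi_k(z)\sum_at^k_a\chi^a_h(z),
\]
where the $k$th term is zero off $\Omega_k$. These functions are continuous, because $\operatorname{supp}\varphi_k\subset\Omega_k\subset N_a$ for $a\in J_k$. Their sum is $1$, and (a) follows from \eqref{loc}.

Let $t\in W(z)$. If $z\in\Omega_k$, put $D_k=C(t^k)$ and choose a $k$-centre $c_k$ of $z$ with $e(D_k,B(c_k))\le\eps_k$. Otherwise choose any $k$-centre $c_k$ and put $D_k=B(c_k)$. By \eqref{loc},
\[
\sum_h\omega_h(z,t)B(h)\subset\sum_k\varphi_k(z)D_k.
\]
Since $d(z,c_{k+1})<r_k$, we have $e(B(c_{k+1}),B(c_k))\le\eps_k$.

We claim that every convex combination of $D_k,\dots,D_q$ has excess at most $2(\eps_k+\dots+\eps_q)$ over $B(c_k)$. This is clear for $k=q$. For $k<q$, write the combination as $\lambda D_k+(1-\lambda)D'$, where $D'$ is a convex combination of $D_{k+1},\dots,D_q$. By \eqref{sub} and the convexity of $B(c_k)$, its excess is at most
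\[
e(D_k,B(c_k))+e(D',B(c_{k+1}))+e(B(c_{k+1}),B(c_k)).
\]
The claim follows by descending induction. Thus (b) holds with $c=c_1$.
\end{proof}

\section{Existence of equilibria for generalized abstract economies}

Let $I$ be any nonempty set of agents. Agent $i$ has an action set $X_i$ in a topological vector space $E_i$. Put $X=\prod_iX_i$ and $Z=X\times X$.

\begin{definition}[\cite{kt}]
A \emph{generalized abstract economy} $\Gamma=(X_i,A_i,F_i,P_i)_{i\in I}$ consists of constraints $A_i:X\to2^{X_i}$, fuzzy constraints $F_i:X\to2^{X_i}$ and preferences $P_i:Z\to2^{X_i}$. A point $z=(x,y)$ is \emph{feasible} if $x_i\in A_i(x)$ and $y_i\in F_i(x)$ for all $i$. We write $A_i(z)=A_i(x)$ and
\[
U_i=\{z\in Z:A_i(z)\cap P_i(z)\neq\emptyset\},\qquad U=\bigcup_{i\in I}U_i.
\]
An \emph{equilibrium} is a feasible point outside $U$.
\end{definition}

Our continuity condition is in the spirit of Reny's security conditions \cite{ren}.

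\begin{definition}
A point $z\in Z$ is \emph{securely improvable} if there are an agent $i$, an open neighbourhood $O$ of $z$ and a Kakutani map $G:O\to2^{X_i}$ such that
\begin{equation}\label{sec}
G(v)\subset\co P_i(v)\cap\co\big(A_i(z)\cup A_i(v)\big)\qquad(v\in O).
\end{equation}
The set of these points is denoted by $U^s$.
\end{definition}

Suppose that $P_i$ has \emph{open lower sections}, that is, every set $\{z:u\in P_i(z)\}$ is open. Then $U_i\subset U^s$, since we may take $G\equiv\{u\}$ with $u\in A_i(z)\cap P_i(z)$. The \emph{continuous inclusion property} \cite{hy1} of $A_i\cap\co P_i$ at $z$ is the stronger form of \eqref{sec} in which $G(v)\subset\co P_i(v)\cap A_i(v)$.

\begin{theorem}\label{main}
Let $\Gamma$ be a generalized abstract economy such that, for each $i\in I$:

i) $X_i$ is a nonempty compact convex subset of a Hausdorff topological vector space;

ii) $A_i$ and $F_i$ are upper semicontinuous with nonempty closed convex values;

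iii) $x_i\notin\co P_i(x,y)$ for all $(x,y)\in Z$.

Then there is a feasible point which is not interior to $U^s$.
\end{theorem}

\begin{proof}
Regard each $y_i$ as the action of an additional agent with constraint $F_i$ and empty preferences. This changes neither the feasible set nor $U^s$. After renaming, $Z=\prod_iX_i$, we have $z_i\notin\co P_i(z)$, and the feasible points are the fixed points of the Kakutani map $A=\prod_iA_i$.

Suppose that all feasible points are interior to $U^s$. They form a compact, possibly empty, set. So they lie in the interior of a compact set $R\subset U^s$. For $h\in R$ choose $i(h)$, $O_h$ and $G_h$ as in \eqref{sec}. Extend $G_h$ to a Kakutani map on $Z$ by giving it the value $X_{i(h)}$ off $O_h$. For $h\notin R$ put $O_h=Z\setminus R$.

The compact set
\[
\{(z-c,z-u):z\in Z\setminus\operatorname{int}R,\ c\in Z,\ u\in A(c)\}
\]
does not contain $(0,0)$. Hence there are a finite nonempty set $I_0$ of agents and $F$-seminorms $|\cdot|_i$, $i\in I_0$, such that, with $|z|=\sum_{i\in I_0}|z_i|_i$,
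\begin{equation}\label{near}
z,c\in Z,\quad u\in A(c),\quad |z-c|\le1,\quad|z-u|\le1\quad\Longrightarrow\quad z\in R.
\end{equation}
Put $n=\#I_0+1$ and $\eps=1/(4n^2)$.

Each agent will use only part of the sum in Theorem~\ref{approx}. To control partial sums we pass to cones. For $D\subset X_i$ put $\widehat D=\{(\lambda b,\lambda):b\in D,\ 0\le\lambda\le1\}$. On $E_i\times\mathbb R$, $i\in I_0$, use the $F$-seminorm
\[
\|(w,\lambda)\|_i=|w|_i+\sup_{b\in X_i}|\lambda b|_i.
\]
For $b\in X_i$ and real $\lambda,\lambda'$, it satisfies
\begin{equation}\label{cone}
|w-\lambda b|_i\le\|(w,\lambda)-(\lambda'b,\lambda')\|_i.
\end{equation}
Apply Theorem~\ref{approx} to the Kakutani map $B(z)=\prod_{i\in I_0}\widehat{A_i(z)}$ into $\prod_{i\in I_0}\widehat{X_i}$. We use the neighbourhoods $O_h$, the sum of the $\|\cdot\|_i$, the pseudometric $d_0(z,v)=|z-v|$, and $\eps$. We obtain $L$, $W$, $H$ and $(\omega_h)$.

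For every agent $i$ put
\[
H_i=\{h\in H\cap R:i(h)=i\},\qquad m_i=\sum_{h\in H_i}\omega_h,\qquad\mu_i=\max\{m_i,\theta_i\},
\]
where $\theta_i=1/n$ for $i\in I_0$ and $\theta_i=1/(n\,\#H)$ otherwise. The functions $m_i$ and $\mu_i$ are continuous on $Z\times L$, so
\[
T_i(z,t)=\sum_{h\in H_i}\frac{\omega_h}{\mu_i}\,G_h(z)+\Big(1-\frac{m_i}{\mu_i}\Big)A_i(z)
\]
is a Kakutani map. Lemma~\ref{mixed}, applied to $\prod_iT_i$, gives $(z,t)$ with $t\in W(z)$ and $z_i\in T_i(z,t)$ for all $i$. From now on all weights are evaluated at $(z,t)$. Let $c$ be given by Theorem~\ref{approx}(b).

We first show that $z\in R$. Fix $i\in I_0$. If $h\in H_i$ and $\omega_h>0$, then $z\in O_h$, so $G_h(z)\subset\co(A_i(h)\cup A_i(z))$. Collecting the terms which belong to $A_i(z)$, we can write
\[
\mu_iz_i=w+(\mu_i-\lambda)b,\qquad (w,\lambda)\in\sum_{h\in H_i}\omega_h\widehat{A_i(h)},\qquad b\in A_i(z),
\]
where $0\le\lambda\le\mu_i$. Every cone contains $0$, so $(w,\lambda)$ also belongs to the corresponding sum over all of $H$. Moreover $(b,1)\in\widehat{A_i(z)}$. By Theorem~\ref{approx}(b) and \eqref{cone}, there are $b',b''\in A_i(c)$ with $|w-\lambda b'|_i<2\eps$ and $|b-b''|_i<2\eps$. The point
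\[
u_i=\frac{\lambda b'+(\mu_i-\lambda)b''}{\mu_i}\in A_i(c)
\]
satisfies $|\mu_i(z_i-u_i)|_i<4\eps$. Since $1/\mu_i\le n$, we get $|z_i-u_i|_i<4n\eps$. Choose $u_i\in A_i(c)$ arbitrarily for $i\notin I_0$. Then $|z-u|\le1$ and $|z-c|\le\eps\le1$, so $z\in R$ by \eqref{near}.

It follows from Theorem~\ref{approx}(a) that $\omega_h=0$ for $h\notin R$. Hence $\sum_im_i=1$, with at most $\#H$ nonzero terms. If $m_i<\theta_i$ for all $i$, this sum would be less than $(n-1)/n+1/n=1$. Thus $\mu_i=m_i$ for some $i$. For this agent, \eqref{sec} gives
\[
z_i\in\sum_{h\in H_i,\ \omega_h>0}\frac{\omega_h}{m_i}\,G_h(z)\subset\co P_i(z),
\]
contrary to iii).
\end{proof}

\begin{theorem}\label{eq}
Let $\Gamma$ satisfy i)--iii) of Theorem~\ref{main}, and assume that:

iv) every point of $U$ is securely improvable, as is the case when all the $P_i$ have open lower sections.

Then some feasible point lies in the closure of $Z\setminus U$. If $U$ is open, or merely a neighbourhood of each of its feasible points, then there is $(x^*,y^*)\in X\times X$ such that, for every $i\in I$,
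\[
x_i^*\in A_i(x^*),\qquad y_i^*\in F_i(x^*),\qquad A_i(x^*)\cap P_i(x^*,y^*)=\emptyset.
\]
\end{theorem}

\begin{proof}
Since $U\subset U^s$, the feasible point given by Theorem~\ref{main} is not interior to $U$. Under the additional assumption it cannot belong to $U$.
\end{proof}

\begin{remark}
Theorem~\ref{eq} contains the main theorem of \cite{pat}, the second theorem of its Section 3. It also extends the theorem of Shafer and Sonnenschein \cite{ss} to all Hausdorff topological vector spaces and all sets of agents. Indeed, $U_i$ is open when $A_i$ is lower semicontinuous and $P_i$ has an open graph. We keep the action sets compact, so the noncompact results of \cite{pat} are not covered.
\end{remark}

\begin{remark}
Assume i)--iii). Suppose that at every feasible point of $U$, some $A_i\cap\co P_i$ has the continuous inclusion property. The same $G$ then serves for all nearby points, so these points are interior to $U^s$. Hence Theorem~\ref{main} also gives an equilibrium under hypotheses of the type used in \cite{hy1,hy2}.
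\end{remark}

\begin{example}\label{ex}
Take one agent and $X=[0,1]$. Let $F(x)=X$, $A(0)=[0,1]$, $A(x)=\{\sqrt x\}$ for $x>0$, and $P(x,y)=(x,1]$. Then $U=[0,1)\times X$, and Theorem~\ref{eq} applies. Here $x$ lies in the closure of $P(x,y)$ for all $x<1$. A Kakutani map contained in $A\cap P$ near $(0,y)$ would have to contain $0$ at $(0,y)$, which is impossible. So the continuous inclusion property fails.

Now replace $P(x,y)$ by $\{\sqrt x\}$ for $1/2\le x<1$. The lower sections are then not open either. Theorem~\ref{eq} still applies, with $G$ constant at points with $x<1/2$, and $G=A$ at points with $1/2\le x<1$.
\end{example}

\section{Systems of vector quasi-equilibrium problems without local convexity assumptions}

For $i\in I$, let $C_i$ be a closed convex cone in a topological vector space $Y_i$, and let $f_i:X\times X\times X_i\to2^{Y_i}$ have nonempty values. The system SGVQEP(I) of \cite{pat} asks for a feasible point of the set
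\[
S=\{(x,y):f_i(x,y,u)\subset C_i\text{ for all }i\in I\text{ and }u\in A_i(x)\}.
\]

We use the terminology of \cite{pat}. A correspondence $g$ is \emph{lower $(-C)$-continuous} if, for every $z_0$ and every neighbourhood $V$ of $0$, we have $g(z_0)\subset g(z)+V+C$ for all $z$ near $z_0$. It is \emph{properly $C$-quasiconvex} if, for every $u$ in a segment $[u_1,u_2]$, at least one of $g(u_1)$ and $g(u_2)$ is contained in $g(u)+C$.

\begin{theorem}\label{vq}
Let $I$ be any index set. For each $i\in I$, assume that:

i) $X_i$ is a nonempty compact convex subset of a Hausdorff topological vector space;

ii) $A_i$ and $F_i$ are upper semicontinuous with nonempty closed convex values;

iii) $f_i(x,y,x_i)\subset C_i$ and $f_i(x,y,\cdot)$ is properly $C_i$-quasiconvex, for all $(x,y)$;

iv) $f_i(\cdot,\cdot,u)$ is lower $(-C_i)$-continuous for each $u\in X_i$.

Then the closure of $S$ contains a feasible point. In particular, SGVQEP(I) has a solution if $S$ is closed.
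\end{theorem}

\begin{proof}
Put $P_i(z)=\{u\in X_i:f_i(z,u)\not\subset C_i\}$, so that $S=Z\setminus U$. Let $u_1,u_2\in P_i(z)$ and $u\in[u_1,u_2]$. If $f_i(z,u)\subset C_i$, then iii) gives $f_i(z,u_j)\subset C_i+C_i\subset C_i$ for some $j$, which is false. Hence $P_i(z)$ is convex. By iii), it does not contain $x_i$.

Fix $u$, and let $z_0$ lie in the closure of $\{z:f_i(z,u)\subset C_i\}$. By iv), $f_i(z_0,u)\subset C_i+V$ for every neighbourhood $V$ of $0$. Since $C_i$ is closed, $f_i(z_0,u)\subset C_i$. Thus $P_i$ has open lower sections, and Theorem~\ref{eq} applies.
\end{proof}

\begin{remark}
The first theorem of \cite[Section 4]{pat} assumes in addition that $I$ is finite, the $E_i$ are locally convex, $X$ is perfectly normal and each $f_i$ is jointly lower $(-C_i)$-continuous. Its proof uses the openness of every $U_i$, which implies that $S$ is closed.
\end{remark}

\end{document}
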